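# CausalLM is not optimal even when it rereads its context

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2024) showed that, for one choice of weights, causal linear self-attention (causalLM) solves in-context linear regression less well than prefix attention (prefixLM). A common remedy for the causal mask is to repeat the context, so that each example can see all the others. We determine how much this remedy can achieve, allowing arbitrary weights and width. Fix the number $r$ of copies. In high dimension, the best causalLM with $N$ attention heads has the worst-case error of $(1+o(1))\,2^{r-1}N^r/r!$ steps of Chebyshev iteration. A prefixLM with $N$ heads achieves at least $2^{N-1}$ steps from a single copy. Thus every extra copy helps, but no fixed number of copies closes the gap. To match $K$ steps with $O(\log K)$ heads, $\Theta(\log K)$ copies are necessary and sufficient.

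## 1 Introduction

In in-context learning (ICL), a transformer predicts the label of a query from examples in its prompt. A prefixLM lets all examples attend to one another, whereas a causalLM lets each example see only those before it. Ding et al. (2024) compared the two masks for linear self-attention (LSA) with the weights of von Oswald et al. (2023a). As depth grows, the prefixLM reaches the least squares solution, while the causalLM reaches an iterate of online gradient descent.

That result leaves the causalLM two ways out. It can use other weights, and wider causal networks can indeed converge to regularized least squares (von Oswald et al., 2023b). It can also read the examples more than once, which improves language models in practice (Springer et al., 2024; Arora et al., 2024; Leviathan et al., 2025). Every token of a second copy sees the whole data set, so one might expect two copies to remove the disadvantage altogether.

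We show that the disadvantage survives both changes, and we find its size. Our contributions are as follows:

- We construct causalLMs that use $r$ copies and $N$ heads to match $(1-o(1))\,2^{r-1}N^r/r!$ Chebyshev steps. In particular, reading twice yields about $N^2$ steps.
- We prove a lower bound with the same exponent and the same leading constant. It holds for every width, every choice of weights and every division of the heads into layers.
- We deduce that matching $K$ steps takes $\Theta(K^{1/r})$ heads for fixed $r$. Doing so with the $O(\log K)$ heads that suffice for a prefixLM takes $\Theta(\log K)$ copies.

## 2 Background

This section fixes the model and the error measure. Other related work is discussed in Appendix A, and complete proofs are in Appendix B.

### 2.1 Transformers: LSA, causalLM, prefixLM, and repetition

The prompt consists of $r$ consecutive copies of the examples $z_i=(x_i,y_i)\in\mathbb R^{d+1}$, $i=1,\dots,n$, followed by the query $(x_{query},0)$. We count the query as copy $r+1$. A token $z$ of copy $c$ is embedded as $\mathbf h=\mathbf E_cz$, in a space of any width. Each layer performs

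$$\mathbf h\leftarrow \mathbf h+\sum_{l\,\in\,\text{heads of the layer}}\ \sum_{\mathbf h'\text{ visible}}\mathbf V_l\mathbf h'\,(\mathbf h'^\top\mathbf W_l\mathbf h).\tag{1}$$

In a causalLM, an example token sees itself and all earlier tokens. In a prefixLM, it sees all example tokens. As in Ding et al., the query sees every example token but not itself.

The prediction $o^\top\mathbf h_{query}$ is linear in $x_{query}$, and we write it as $\hat w^\top x_{query}$. We let $N$ be the total number of heads, which is the depth when layers have one head. The parameters $\mathbf E_c,\mathbf V_l,\mathbf W_l,o$ are arbitrary and may depend on $n$ and $d$. Our constructions use the $\mathbf E_c$ to tell copies apart, and the lower bound holds whether or not a network does so.

### 2.2 Linear regression in-context learners

Let $X=(x_1,\dots,x_n)$ and $\Sigma=XX^\top$, and fix $\kappa>1$. Call $X$ *admissible* if the nonzero eigenvalues of $\Sigma$ lie in $[1,\kappa]$. The labels are $y_i=w^\top x_i$, where $w\in\operatorname{range}X$ and $0<\|w\|\le1$. Thus $w$ is the minimum-norm least squares solution.

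The error of a network is the supremum of $\|\hat w-w\|/\|w\|$ over these problems. We study

$$\varepsilon_r(N)=\sup_{n,d}\ \inf\{\text{error of a causalLM with $r$ copies and $N$ heads}\}.$$

Padding with zeros shows that the infimum is nondecreasing in $n$ and $d$. Hence $\varepsilon_r(N)$ is also its limit as $n,d\to\infty$.

Our unit of comparison is Chebyshev iteration, that is, gradient descent with worst-case optimal step sizes. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By Chebyshev's theorem, its error after $K$ steps is

$$\delta_K=\min_{\deg\rho\le K,\ \rho(0)=1}\ \max_{[1,\kappa]}|\rho|=\frac2{q^K+q^{-K}}\in[q^K,2q^K].\tag{2}$$

The minimizer is $\delta_KT_K\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$, where $T_K$ is the Chebyshev polynomial.

## 3 Multi-layer in-context learners with repeated context

A copy can present a polynomial in $\Sigma$ to all later copies, which can then multiply by that polynomial with one head. This lets us compose polynomials.

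**Proposition 1.** *Let $m\ge2$ and $N=r(m-1)+1$. A causalLM with $r$ copies, $N$ single-head layers and width $O(Nd)$ has error at most $\delta_{m^r}$. A prefixLM of the same size achieves this with one copy.*

Taking $m=2$ gives a prefixLM with error at most $\delta_{2^{N-1}}$. That case is the known scaled Newton iteration (Pan and Schreiber, 1991).

Proposition 1 uses one copy at a time. Running all copies simultaneously improves the constant.

**Proposition 2.** *For fixed $r$ and $\kappa$, causalLMs with single-head layers and width $O(Nd)$ give*

$$\log\varepsilon_r(N)\le2^{r-1}\binom Nr\log q+O(N^{r-1}\log N).$$

*Proof sketch:* Each copy maintains a residual polynomial. In every layer, it multiplies its residual by the square of the residual of the preceding copy. One factor comes from the keys and the other from the values. Each copy therefore doubles the degree and sums it over the layers.

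## 4 Convergence of the multi-layer in-context learners

We now show that Proposition 2 is asymptotically optimal. First we reduce an arbitrary accurate network to a formal series that is nearly insensitive to the order of the examples. Then we bound the degree of such a series by a rank argument.

### 4.1 Accurate learners are insensitive to order

A *word* is a finite sequence of real *letters*, which stand for example indices. A *series* $\varphi$ assigns a scalar, vector or matrix coefficient $\varphi(\sigma)$ to each word $\sigma$. Series multiply by concatenation:

$$(\varphi\chi)(\sigma)=\sum_{\sigma=\sigma'\sigma''}\varphi(\sigma')\chi(\sigma'').$$

The transpose reverses words and transposes coefficients. We write $[t]$ for the series with coefficient one on the single letter $t$ and zero elsewhere. To evaluate a series at $X$, substitute $x_ix_i^\top$ for $[i]$, $i=1,\dots,n$, and zero for all other letters.

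Take real vectors $e_c,\gamma$ and matrices $V_l,W_l$ of any common size. Starting from $h^t_{c,0}=p_{c,0}=e_c$, define

$$\begin{aligned}
S^t_{c,l}&=\sum_{s\le t}h^s_{c,l-1}[s](h^s_{c,l-1})^\top,\qquad S_{c,l}=S^\infty_{c,l},\qquad S_{<c,l}=\sum_{c'<c}S_{c',l},\\
h^t_{c,l}&=\big(I+V_l(S_{<c,l}+S^t_{c,l})W_l\big)h^t_{c,l-1},\\
p_{c,l}&=\big(I+V_lS_{<c,l}W_l\big)p_{c,l-1}.
\end{aligned}\tag{3}$$

We call $F=\gamma^\top p_{r+1,N}$ an *$(r,N)$-series*.

This is (1) with weights of the form $V_l\otimes I$ and $W_l\otimes I$. Token $t$ of copy $c$ has state $h^t_{c,l}x_t$, and $p_{c,l}$ describes a token that attends only to earlier copies. The series $S_{c,l}$, $p_{c,l}$ and $F$ are supported on words of length below $3^N$. Their coefficients depend only on the relative order of the letters.

**Proposition 3.** *If $\varepsilon>\varepsilon_r(N)$, there are $(r,N)$-series $F_1,F_2,\dots$ and a polynomial $P(\lambda)=\sum_{m\ge1}c_m\lambda^m$ such that $|1-P|\le\varepsilon$ on $[1,\kappa]$, and $F_k(\sigma)\to c_m$ for every word $\sigma$ of $m$ distinct letters.*

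*Proof sketch:* Every network takes the form (3) on a suitable subspace, to first order in the labels. Suppose that exchanging two letters changes a coefficient. Then two interleaved groups of examples make the network compute the triangular part of a Hilbert matrix, whose norm grows without bound.

### 4.2 Convergence of the causalLM ICL

For a nonempty word $\tau$ with distinct letters, let

$$\varphi\langle\tau\rangle=\sum_{a,b\ge0}\varphi(\alpha_a\tau\beta_b)\,\lambda^a\mu^b .$$

Here $\alpha_a$ is increasing of length $a$, $\beta_b$ is decreasing of length $b$, and $\alpha_a<\beta_b<\tau$. An inequality between words means that it holds between all their letters. Define

$$\mathsf H[\varphi]=\varphi\langle s\rangle,\qquad \mathsf C[\varphi](\sigma)=\varphi\langle u\sigma v\rangle-\varphi\langle v\sigma u\rangle,$$

where $s,u,v$ are single letters, $u<v<\sigma$, and $\sigma$ ranges over permutations, including the empty one. Thus $\mathsf C$ measures sensitivity to order. The *rank* of a polynomial in $\lambda,\mu$ is the rank of its coefficient matrix. Norms of these objects are Euclidean norms of their coefficients.

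Order the *types* $(c,l)\in\{1,\dots,r\}\times\{1,\dots,N\}$ lexicographically, and set

$$\nu(c,l)=1+2\sum_{c'=c+1}^r\ \sum_{\theta\succ(c',l)}\nu(\theta),\qquad R_r(N)=\sum_\theta\nu(\theta).\tag{4}$$

For example, $R_1=N$, $R_2=N^2+N$ and $R_3=(2N^3+9N^2+4N)/3$.

**Proposition 4.** *Every $(r,N)$-series $F$ satisfies:*

*(a) $\mathsf H[F]$ has rank at most $2^r\binom{N+2r}{2r}$;*

*(b) $\mathsf H[F]$ is within distance $C\|\mathsf C[F]\|$ of a polynomial of rank at most $R_r(N)$, where $C$ depends only on $r$ and $N$.*

*Proof sketch:* Follow the largest letter through the network. It can pass through two heads in each later copy, which gives (a). To halve the exponent, we use that $F$ barely changes when two letters $u,v$ are exchanged. The terms in which $v$ attends to $u$ must then nearly equal those in which $u$ attends to $v$. One family has few left factors and the other has few right factors, so their common value has few of both.

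The constant in (b) does not depend on the weights, so the bound survives the limit in Proposition 3. This gives our main result.

**Proposition 5.** *For all $r,N\ge1$ and $\kappa>1$,*

$$\varepsilon_r(N)\ge\delta_R,\qquad R=\min\Big\{R_r(N),\ 2^r\tbinom{N+2r}{2r}\Big\}.$$

*For fixed $r$ and $\kappa$, as $N\to\infty$,*

$$\log\frac1{\varepsilon_r(N)}=\frac{2^{r-1}}{r!}\,N^r\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+O(N^{r-1}\log N).$$

The same bounds can be stated as the cost of a given accuracy, uniformly in $\kappa$.

**Proposition 6.** *Let $N_r(K)$ be the least $N$ with $\varepsilon_r(N)\le\delta_K$, where $K\ge2$.*

*(a) $N_r(K)=\Theta(K^{1/r})$, with constants depending only on $r$.*

*(b) For every $A>0$ there is $c_A>0$ such that $N_r(K)\le A\log K$ implies $r\ge c_A\log K$. Conversely, $N_r(K)\le r+1$ for $r=\lceil\log_2K\rceil$.*

For $\kappa\ge2$, accuracy $\varepsilon\le1/2$ corresponds to $K=\Theta(\sqrt\kappa\log(1/\varepsilon))$. A causalLM that reads twice therefore needs $\Theta(\kappa^{1/4}\sqrt{\log(1/\varepsilon)})$ heads, while a prefixLM needs only $O(\log K)$.

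## 5 Numerical illustration

The table evaluates Propositions 1 and 5 for the accuracy of $K=4096$ steps. The entries come from the formulas, and no models were trained.

| Model | Copies | Heads necessary | Heads sufficient |
|---|---|---|---|
| CausalLM | 1 | 4096 | 4096 |
| CausalLM | 2 | 64 | 127 |
| CausalLM | 3 | 17 | 46 |
| PrefixLM | 1 | – | 13 |

## 6 Conclusion

The suboptimality of causalLM extends, as a gap in convergence rate, to all LSA weights and to any fixed number of readings of the context. With $r$ readings the best error is $\exp(-\Theta(N^r))$, and we have identified the leading constant.

The lower bound is a worst-case statement about relative error. It uses small labels, rank-deficient contexts and a very large dimension, which we have not quantified. It does not cover softmax attention, MLP layers or additive positional encodings.

## References

- S. Arora et al. Just read twice: closing the recall gap for recurrent language models. arXiv:2407.05483, 2024.
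- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- N. Ding, T. Levinboim, J. Wu, S. Goodman, R. Soricut. CausalLM is not optimal for in-context learning. ICLR, 2024.
- D. Fu et al. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086, 2023.
- K. Gatmiry et al. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
- A. Giannou et al. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.
- E. Knill, R. Laflamme, L. Viola. Theory of quantum error correction for general noise. Phys. Rev. Lett. 84, 2000.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math. 34, 1970.
- Y. Leviathan, M. Kalman, Y. Matias. Prompt repetition improves non-reasoning LLMs. arXiv:2512.14982, 2025.
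- N. Nisan. Lower bounds for non-commutative computation. STOC, 1991.
- V. Pan, R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. SIAM J. Sci. Stat. Comput. 12, 1991.
- J. M. Springer et al. Repetition improves language model embeddings. arXiv:2402.15449, 2024.
- H. Tverberg. A generalization of Radon's theorem. J. London Math. Soc. 41, 1966.
- M. Vladymyrov et al. Linear transformers are versatile in-context learners. NeurIPS, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023a.
- J. von Oswald et al. Uncovering mesa-optimization algorithms in Transformers. arXiv:2309.05858, 2023b.

## Appendix A: Related work

Fu et al. (2023) connected in-context regression to Newton's iteration. Giannou et al. (2024) and Vladymyrov et al. (2024) obtained second-order rates with unmasked LSA, the latter proving that depth $O(\log\kappa+\log\log(1/\varepsilon))$ suffices.

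The closest lower bounds that we know are those of Gatmiry et al. (2024). They prove depth $\Omega(\log\kappa)$ for arbitrary weights. When the weights are restricted to leave the features unchanged, they prove depth $\Omega(\sqrt\kappa)$ and give a matching Chebyshev construction. These results do not distinguish masks. Chen et al. (2024) separate encoders from decoders of bounded size on a function composition task.

Springer et al. (2024), Arora et al. (2024) and Leviathan et al. (2025) use repetition to compensate for causal processing. Arora et al. also prove a state-size lower bound for recall from repeated prompts, whereas our bound allows unlimited state. Leviathan et al. list the value of more than two copies, and the interaction with prefixLM, as future directions. We know of no earlier trade-off between copies and heads for regression.

Our proofs borrow three ideas. The subspace construction in Proposition 3 is due to Knill, Laflamme and Viola (2000, Theorems 3 and 4). The use of a Hilbert matrix to show that triangular truncation is unbounded is classical (Kwapień and Pełczyński, 1970). Bounding a noncommutative computation through the rank of a coefficient matrix follows Nisan (1991). The main new step is Proposition 4(b).

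## Appendix B: Proofs

In the two constructions, each head writes to fresh coordinates, which we call registers. Later heads may read any linear combination of registers.

### Proposition 1

Since $T_{m^r}$ is the $r$-fold composition of $T_m$, the minimizer $\rho$ in (2) for $K=m^r$ is a composition of $r$ polynomials of degree $m$. Subtract from each partial composition its value at zero. This gives polynomials

$$A_1=\lambda,\qquad A_{c+1}=A_c\,Q_c(A_c),\qquad A_{r+1}=1-\rho,$$

with $\deg Q_c=m-1$. Put $\pi_c=A_c/\lambda$.

Embed each $x_i$ both in a common register and in a register private to its copy. Suppose that every token in copies $c,\dots,r+1$ holds $u=\pi_c(\Sigma)x$, where $x$ is its own input. This is true for $c=1$.

Consider a head whose keys are read from the private register of copy $c$ and whose values are the $u_i$. On every later copy it applies the matrix $\sum_iu_ix_i^\top=A_c(\Sigma)$. After $m-1$ such heads, the later copies hold $Q_c(A_c(\Sigma))u=\pi_{c+1}(\Sigma)x$. Whatever these heads write to copies $1,\dots,c$ is never used.

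A last head, with keys $x_i$ from copy 1 and values $y_i$, outputs $w^\top A_{r+1}(\Sigma)x_{query}$. Hence $\hat w-w=-\rho(\Sigma)w$. In a prefixLM, one copy plays all $r$ roles. ∎

### Proposition 2

Give each copy its own registers in $\mathbb R^{d+1}$, which vanish on all other copies. Say that a copy *holds* a polynomial $P$ if a fixed combination of its registers equals $(P(\Sigma)x,\ w^\top P(\Sigma)x)$ at each of its tokens. For the query, the last coordinate is instead $w^\top(P(\Sigma)-P(0)I)x$. Initially every copy holds $1$.

Suppose copy $c-1$ holds $P,Q_1,\dots,Q_s$ and copy $c$ holds $G$. Use the first $d$ coordinates of $P$ and $G$ as keys and queries, and the $Q_i$ as values. Then copy $c$ acquires all the products $\lambda Q_iPG$. Because the registers are private, a single head can do this for all $c$ at once.

Taking keys and values equal to $1$, copy 2 holds every polynomial of degree at most $l$ after $l$ layers. For $l<r$, put $\rho_{2,l}=1$. For $l\ge r$, let $\tau$ be the minimizer in (2) of degree $l-r+1$, and let $\rho_{2,l}$ be $\tau$ times the Taylor polynomial of $1/\tau$ of degree $r-1$ at zero. Then $\deg\rho_{2,l}\le l$ and $\rho_{2,l}\equiv1\pmod{\lambda^r}$.

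The roots of $\tau$ lie in $[1,\kappa]$, so the $j$-th Taylor coefficient of $1/\tau$ has magnitude at most $l^j$. Therefore

$$\log\max_{[1,\kappa]}|\rho_{2,l}|\le l\log q+B\quad(0\le l\le N),\qquad B=O(\log N).$$

For $c\ge3$, define $\rho_{c,0}=1$ and $\rho_{c,l}=\rho_{c,l-1}\,\rho_{c-1,l-1}^2$. We claim that after $l$ layers, copy $c$ holds $(\rho_{c,l}-1)/\lambda^i$ for $0\le i\le r+1-c$. This is true for $c=2$ and for $l=0$. For the inductive step, write $\omega=\rho_{c-1,l-1}$. The required increments are

$$\frac{\rho_{c,l}-\rho_{c,l-1}}{\lambda^i}=\lambda\cdot\frac{\omega-1}{\lambda^{i+1}}\cdot(\omega+1)\cdot\rho_{c,l-1},$$

which have the form $\lambda Q_iPG$. Each layer uses $O(r^2)$ new registers.

Taking logarithms and using $\sum_{j<l}\binom jk=\binom l{k+1}$ gives

$$\log\max_{[1,\kappa]}|\rho_{c,l}|\le2^{c-2}\Big(\tbinom l{c-1}\log q+\tbinom l{c-2}B\Big).$$

The query holds $\rho_{r+1,N}$. Reading out the negated last coordinate gives $\hat w-w=-\rho_{r+1,N}(\Sigma)w$. ∎

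### Proposition 3

**Step 1: a subspace on which the weights are scalar.** Let $t$ real $d\times d$ matrices and $t$ vectors be given, with $d$ large in terms of $t$ and $k$. We claim that there is an isometry $O:\mathbb R^k\to\mathbb R^d$ whose range is orthogonal to the vectors, and such that $O^\top BO$ is a multiple of $I$ for each given matrix $B$.

Greedily choose $(t+1)(k-1)+1$ orthonormal vectors $u_i$, orthogonal to the given vectors, with $u_i^\top Bu_j=0$ for all $B$ and all $i\ne j$. Tverberg's theorem says that this many points in $\mathbb R^t$ can be split into $k$ groups whose convex hulls share a point. Apply it to the points $(u_i^\top Bu_i)_B$, and let $\omega_i$ be the resulting convex weights. The sums $\sum\sqrt{\omega_i}\,u_i$ over the $k$ groups are the columns of $O$.

**Step 2: reduction to (3).** Fix $k$. Take $n=k$, $d$ sufficiently large, and a network of error at most $\varepsilon$. Number its heads in layer order. Consider the formal products

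$$J=\mathbf V_{l_s}\cdots\mathbf V_{l_1}\mathbf E_c,\qquad s\ge0,$$

where $l_1,\dots,l_s$ belong to strictly increasing layers. There are at most $(r+1)2^N$ of them.

By (1), each hidden state is $\sum_JJ\zeta_J$ for some registers $\zeta_J\in\mathbb R^{d+1}$. Head $l$ has score $\sum_{J,J'}\zeta_J'^\top(J^\top\mathbf W_lJ')\zeta_{J'}$. It adds the score times the source's register $J$ to the target's register $\mathbf V_lJ$. Here $J,J'$ involve only earlier layers, so the heads can be applied one at a time.

Apply Step 1 to the leading $d\times d$ blocks of the matrices $J^\top\mathbf W_lJ'$ and to the first $d$ coordinates of the vectors $J^\top o$. Feed the network the inputs $Ox_i$, $Ox_{query}$ and the weight vector $Ow$, where now $x_i,x_{query},w\in\mathbb R^k$.

Every register has the form $(O\xi_J,\ w^\top\xi_J)$, except the query's initial register $(Ox_{query},0)$. At $w=0$, every score is a fixed linear combination of the products $\xi_J'^\top\xi_{J'}$, so the $\xi_J$ follow (3). The prediction is $\sum_J\gamma_Jw^\top\xi_J$, with coefficient zero on the query's initial register. It therefore equals

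$$w^\top F(X)x_{query}+O(\|w\|^2)$$

for an $(r,N)$-series $F=F_k$ with no constant term. Scaling $w$ to zero gives

$$\|F(X)^\top w-w\|\le\varepsilon\|w\|\qquad(w\in\operatorname{range}X)\tag{5}$$

for all admissible $X$ of size $k\times k$, and by padding for all smaller ones. Also $F(X)^\top$ vanishes on the orthogonal complement of $\operatorname{range}X$. Hence $\|F(X)\|\le1+\varepsilon$ in operator norm.

**Step 3: homogeneous parts are bounded.** Let $F^{(m)}$ be the part of $F$ on words of length $m$. Let $X$ be any matrix with $\|X\|\le2$ whose numbers of rows and columns sum to at most $k$.

The stacked matrix $\begin{pmatrix}sX\\ tI\end{pmatrix}$ is admissible whenever $1\le t^2\le(\kappa+1)/2$ and $4s^2\le(\kappa-1)/2$. The value of $F$ on it is a polynomial in $(s,t)$ of bounded degree, and it is bounded on a fixed rectangle. By interpolation, its coefficients are bounded. The coefficient of $s^{2m}t^0$ gives

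$$\|F^{(m)}(X)\|\le C,\tag{6}$$

where $C$ depends only on $N,\kappa,\varepsilon$.

**Step 4: exchanging letters.** Take $X$ with row blocks $0,\dots,m$ and column blocks $1,\dots,m$, each of size $M$. Column block $j$ has $I$ in row block $j-1$, a contraction $A_j$ in row block $j$, and zeros elsewhere. Then $\|X\|\le2$, however its columns are ordered.

Columns from nonadjacent blocks are orthogonal. So a product $x_{i_1}x_{i_1}^\top\cdots x_{i_m}x_{i_m}^\top$ contributes to the $(0,m)$ block of $F^{(m)}(X)$ only if each $x_{i_j}$ belongs to column block $j$.

Order the column blocks according to a permutation $\sigma$. With $M=1$ and all $A_j=1$, (6) gives $|F(\sigma)|\le C$.

Now let $\sigma'$ arise from $\sigma$ by exchanging two consecutive values, at positions $u<v$. We may assume $\sigma_u<\sigma_v$. Interleave those two blocks so that column $i$ of block $u$ precedes column $i'$ of block $v$ exactly when $i\le i'$. Take $A_j=I$ for $j\ne u$, and

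$$(A_u)_{i'i}=\frac1{\pi(i'-i)}\quad(i\ne i'),\qquad (A_u)_{ii}=0.$$

Hilbert's inequality states that $\|A_u\|\le1$.

Entry $(i,i')$ of the $(0,m)$ block is $(A_u)_{i'i}$ times $F(\sigma)$ if $i<i'$, and times $F(\sigma')$ if $i>i'$. Testing this block on the normalized all-ones vector gives

$$|F(\sigma)-F(\sigma')|\cdot\frac1\pi\sum_{j=2}^M\frac1j\le C.$$

We can let $M\to\infty$ with $k$. These exchanges connect all permutations of length $m$. Hence, along a subsequence, all their coefficients converge to a common value $c_m$.

**Step 5: accuracy of the limit.** For scalar inputs, $F^{(m)}(X)$ is a form of degree $m$ in the $x_i^2$. Each of its coefficients already occurs when there are only $m$ examples, so (6) bounds all of them independently of $k$.

Take $k$ scalar examples equal to $\sqrt{\lambda/k}$, with $\lambda\in[1,\kappa]$. Monomials with a repeated index contribute $O(1/k)$. The others contribute $\binom km(\lambda/k)^m\sum_\sigma F(\sigma)$, which tends to $c_m\lambda^m$. Thus (5) gives $|1-P(\lambda)|\le\varepsilon$. ∎

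### Proposition 4

Let $\mathcal V$ be the Euclidean space of real functions on permutations of length below $3^N$. We identify a scalar series with its restriction to permutations. Put

$$\mathsf D=(\mathsf H,\mathsf C):\ \mathcal V\to\mathbb R[\lambda,\mu]\oplus\big(\mathcal V\otimes\mathbb R[\lambda,\mu]\big).$$

Apply $\mathsf D$ entrywise to vectors and matrices, and extend it by $\mathsf D[g\otimes\Omega]=\Omega\,\mathsf D[g]$ for $\Omega\in\mathbb R[\lambda,\mu]$. The extension is multiplication by a fixed matrix of polynomials. Its operator norm is therefore at most some $C_0$ depending only on $N$.

**Step 1: a product rule.** Write $\varphi^\uparrow=\sum_a\varphi(\alpha_a)\lambda^a$ and $\varphi^\downarrow=\sum_b\varphi(\beta_b)\mu^b$. Then

$$\mathsf D[\varphi\chi]=\mathsf D[\varphi]\,\chi^\downarrow+\varphi^\uparrow\,\mathsf D[\chi].\tag{7}$$

The two terms come from splitting $\alpha\tau\beta$ after and before the middle block $\tau$. In $\mathsf C$, a split inside the block separates $u$ from $v$. Exchanging them then preserves the relative order within each factor, so these splits cancel.

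**Step 2: one head.** Define the scalar series $g_{c,l}=p_{c,l-1}^\top W_l\,p_{c,l-1}$. Fix $(c,l)$ and abbreviate $h^t=h^t_{c,l-1}$, $p=p_{c,l-1}$ and $g_j=g_{c,j}$.

By (3), $h^t_{c,j}$ and $p_{c,j}$ agree on words whose letters all exceed $t$. Telescoping (3) also gives

$$h^t-p=\sum_{j<l}\ \sum_{s\le t}B^t_jV_j\,h^s_{c,j-1}\,[s]\,(h^s_{c,j-1})^\top W_j\,p_{c,j-1},$$

where $B^t_j$ is the product of the factors of $h^t$ for heads $l-1,\dots,j+1$.

Evaluate this on a word $\alpha\tau$, with $\alpha$ increasing and $\alpha<t<\tau$. The letter $s$ must belong to $\alpha$, say $\alpha=\alpha's\alpha''$. All letters after $s$ exceed it, so the factor to the right of $[s]$ is $g_j(\alpha''\tau)$. The factor to its left depends only on $j$ and the length of $\alpha'$, and we call it $b_{j,|\alpha'|}$. Hence

$$h^t(\alpha\tau)=p(\alpha\tau)+\sum_{j<l}\ \sum_{\alpha=\alpha's\alpha''}b_{j,|\alpha'|}\;g_j(\alpha''\tau).\tag{8}$$

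Set $b_j(\lambda)=\sum_ab_{j,a}\lambda^a$ and $\psi(\lambda)=\sum_ah^t(\alpha_a)\lambda^a$, where $\alpha_a<t$. We claim that

$$\begin{aligned}
\mathsf D[S_{c,l}]={}&\Big(\psi(\lambda)\psi(\mu)^\top,\ \ \sum_{j<l}\big(g_j\otimes b_j(\lambda)\psi(\mu)^\top-g_j^\top\otimes\psi(\lambda)b_j(\mu)^\top\big)\Big)\\
&+\lambda\,\psi(\lambda)\,\mathsf D[p^\top]+\mu\,\mathsf D[p]\,\psi(\mu)^\top+\lambda\mu\sum_{j<l}\mathsf D[g_j]\,b_j(\lambda)\psi(\mu)^\top.
\end{aligned}\tag{9}$$

To check this, evaluate $S_{c,l}=\sum_th^t[t](h^t)^\top$ on $\alpha\tau\beta$ and separate the terms by the position of $t$.

- *$t$ lies in $\alpha$.* The letters to its left are increasing and smaller, and all letters to its right are larger. This gives $\lambda\psi(\lambda)\mathsf D[p^\top]$.
- *$t$ lies in $\beta$.* Its right side gives $\psi(\mu)^\top$, and (8) applies to its left side. This gives the last two terms of (9).
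- *$t=s$ in $\mathsf H$.* This gives $\psi(\lambda)\psi(\mu)^\top$.
- *$t$ lies in $\sigma$ in $\mathsf C$.* The letters $u,v$ are on opposite sides of $t$, so the two words contribute equally and cancel.
- *$t$ is the last letter of the block in $\mathsf C$.* We must subtract $h^u(\alpha v\sigma)$ from $h^v(\alpha u\sigma)$. Their expansions (8) agree except for the term $s=u$ in the latter. This gives $\sum_jg_j(\sigma)b_j(\lambda)\psi(\mu)^\top$.
- *$t$ is the first letter of the block in $\mathsf C$.* The same argument on the reversed word gives $-\sum_jg_j^\top(\sigma)\psi(\lambda)b_j(\mu)^\top$.

**Step 3: atoms.** An *atom* of type $\theta=(c,l)$ is an expression $a(\lambda)^\top\mathsf D[S_{c,l}]\,a'(\mu)$, with polynomial vectors $a,a'$. Its left and right *ends* are $f=a(\lambda)^\top\psi(\lambda)$ and $f'=\psi(\mu)^\top a'(\mu)$.

A *left term* of type $(c,l)$ with end $f(\lambda)$, and a *right term* with end $f'(\mu)$, are expressions

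$$\lambda f(\lambda)\,\mathsf D[p_{c,l-1}^\top]\,a'(\mu)\qquad\text{and}\qquad\mu f'(\mu)\,a(\lambda)^\top\mathsf D[p_{c,l-1}],$$

with arbitrary polynomial vectors $a',a$. By (9), an atom equals

$$(ff',\ \Gamma-\Gamma')+\lambda\mu\,\mathsf D[\Gamma]+\text{a left term}+\text{a right term}.\tag{10}$$

The last two terms have type $\theta$ and ends $f$ and $f'$, and

$$\Gamma=\sum_{j<l}g_{c,j}\otimes(a^\top b_j)(\lambda)\,f'(\mu),\qquad \Gamma'=\sum_{j<l}g_{c,j}^\top\otimes f(\lambda)\,(b_j^\top a')(\mu).$$

By (3) and (7), there are polynomial matrices $A_j(\lambda)$ with

$$\mathsf D[p_{c,l}]=\sum_{j\le l}A_j(\lambda)\,\mathsf D[S_{<c,j}]\,W_j\,p^\downarrow_{c,j-1}.\tag{11}$$

Since $S_{c,l}^\top=S_{c,l}$, a mirror-image formula holds for $\mathsf D[p_{c,l}^\top]$. In particular, $\mathsf D[F]$ is a sum of one atom of each type. We need three further facts.

**(i)** For any $f(\lambda)$ and $f'(\mu)$, each of $\lambda\mu ff'\,\mathsf D[g_\theta]$ and $\lambda\mu ff'\,\mathsf D[g_\theta^\top]$ is a left term plus a right term, of type $\theta$ and with ends $f$ and $f'$. This follows from (7).

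**(ii)** A right term of type $(c,l)$ is a sum of one atom of each type $(c',j)$ with $c'<c$ and $j<l$. By (11), the right vector of that atom is the term's end $f'$ times a vector depending only on $(c,j)$. Consequently, if a family of right terms from copy $c$ has its ends in a space of dimension $A$, their atoms of type $(c',j)$ can be merged into at most $A$ atoms. The same holds for left terms.

**(iii)** Let $\mathcal G_\theta\subseteq\mathcal V$ be the span of $g_{\theta'}$ and $g_{\theta'}^\top$ over all $\theta'\prec\theta$. Let $\mathcal G_\theta^-$ be the corresponding space for the predecessor of $\theta$, or zero if there is none. Then

$$\mathsf C[\mathcal G_\theta]\subseteq\mathcal G_\theta^-\otimes\mathbb R[\lambda,\mu].$$

To see this, induct on $c$. By (7) and (11), the values of $\mathsf C$ on $p_{c,l}$, $g_{c,l}$ and their transposes involve only the $g$ and $g^\top$ of copies before $c$. Then (9) shows that $\mathsf C[S_{c,l}]$ involves only those of copies up to $c$, which continues the induction.

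**Step 4: proof of (a).** Consider the first component of (10), and expand $\lambda\mu\mathsf D[\Gamma]$ by (i). An atom of type $(c,l)$ yields the rank-one polynomial $ff'$, right terms with the common end $f'$, and one left term of each type $(c,i)$ with $i\le l$. By (ii), it produces at most $l-j+1$ atoms of each type $(c',j)$ with $c'<c$ and $j<l$.

Continue until no atoms remain. The factor $l-j+1$ counts the integers between $j$ and $l$. So the atoms of generation $k$ can be labeled injectively by $k$ decreasing copy numbers and a weakly decreasing sequence of $2k-1$ elements of $\{1,\dots,N\}$. Therefore

$$\operatorname{rank}\mathsf H[F]\le\sum_{k=1}^r\binom rk\binom{N+2k-2}{2k-1}\le2^r\binom{N+2r}{2r}.$$

**Step 5: a shorter expansion.** For (b), we expand only part of each $\mathsf D[\Gamma]$. Let $P_\theta$ be the orthogonal projection onto $\mathcal G_\theta\ominus\mathcal G_\theta^-$. Start from the atoms of $\mathsf D[F]$ and process the types in decreasing order. At type $\theta$, do the following.

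1. Merge the atoms of type $\theta$ using (ii), and expand each by (10). Let $\Gamma_\theta,\Gamma'_\theta$ be the sums of their tensors $\Gamma,\Gamma'$.
2. Let $U_\theta\subset\mathbb R[\lambda]$ and $U'_\theta\subset\mathbb R[\mu]$ be the spans of the left and right ends of all atoms expanded so far. Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R[\lambda]$ onto $U_\theta$.
3. With each projection acting on its own tensor factor, put
$$Y_\theta=P_\theta\sum_{\theta'\succeq\theta}\Gamma_{\theta'},\qquad Z_\theta=(I-\Pi_\theta)Y_\theta.$$
Then $Y_\theta-Z_\theta\in\mathcal G_\theta\otimes U_\theta\otimes U'_\theta$. Use (i) to write $\lambda\mu\,\mathsf D[Y_\theta-Z_\theta]$ as a sum of left and right terms.

Every left or right term created at this step has type at most $\theta$, and its end lies in $U_\theta$ or $U'_\theta$. Its atoms belong to earlier copies, so they have not yet been processed. The procedure is thus well defined.

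We show by downward induction that at most $\nu(c,l)$ atoms of type $(c,l)$ are expanded. One comes directly from $\mathsf D[F]$. The others come from terms of types $(c',l')$ with $c'>c$ and $l'>l$. For fixed $c'$, these terms were created at steps $\theta\succ(c',l)$. So their left ends span a space of dimension at most $\sum_{\theta\succ(c',l)}\nu(\theta)$, and likewise their right ends. Fact (ii) now gives the recursion (4).

Since $\Gamma_{\theta'}\in\mathcal G_{\theta'}\otimes\mathbb R[\lambda,\mu]$, we have $\Gamma_{\theta'}=\sum_{\theta\preceq\theta'}P_\theta\Gamma_{\theta'}$. Hence $\sum_\theta Y_\theta=\sum_\theta\Gamma_\theta$. Collecting everything that was not expanded further gives

$$\mathsf D[F]=\Big(\sum_{\text{atoms}}ff',\ \ \sum_\theta(\Gamma_\theta-\Gamma'_\theta)\Big)+\lambda\mu\sum_\theta\mathsf D[Z_\theta].\tag{12}$$

The sum over atoms has at most $R_r(N)$ terms.

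**Step 6: the remainder is small.** Apply the contraction $P_\theta\otimes(I-\Pi_\theta)$ to the second component of (12).

- For $\theta'\prec\theta$, both $\Gamma_{\theta'}$ and $\Gamma'_{\theta'}$ are annihilated by $P_\theta$.
- For $\theta'\succeq\theta$, the $\lambda$-factors of $\Gamma'_{\theta'}$ lie in $U_\theta$, so it is annihilated by $I-\Pi_\theta$.
- The images of the $\Gamma_{\theta'}$ with $\theta'\succeq\theta$ sum to $Z_\theta$.
- For $\theta'\preceq\theta$, fact (iii) shows that $\mathsf C[Z_{\theta'}]$ is annihilated by $P_\theta$.

It follows that

$$\|Z_\theta\|\le\|\mathsf C[F]\|+C_0\sum_{\theta'\succ\theta}\|Z_{\theta'}\|.$$

By downward induction over the $rN$ types, $C_0\sum_\theta\|Z_\theta\|\le(1+C_0)^{rN}\|\mathsf C[F]\|$. The first component of (12) now proves (b). ∎

### Proposition 5

Let $\varepsilon>\varepsilon_r(N)$, and take $F_k$ and $P$ from Proposition 3. Then

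$$\mathsf C[F_k]\to0,\qquad \mathsf H[F_k]\to\sum_{a,b}c_{a+b+1}\lambda^a\mu^b.$$

Suppose $P\ne0$, and let $m=\deg P$. The matrix $(c_{a+b+1})_{0\le a,b<m}$ has $c_m\ne0$ on its antidiagonal and zeros below it, so it is invertible. By Proposition 4, it is a limit of matrices of rank at most $R$. Hence $m\le R$.

In every case, $1-P$ has degree at most $R$ and equals one at zero. So (2) gives $\varepsilon\ge\delta_R$, which proves the first claim.

Next, $\nu(r,l)=1$, and induction on $k\ge1$ in (4) gives

$$\nu(r-k,l)=2\sum_{l'>l}\nu(r-k+1,l')+O_r(N^{k-1})=\frac{2^k(N-l)^k}{k!}+O_r(N^{k-1}).$$

The first equality holds because all other terms of (4) come from copies $r-k+2$ and later. Summing over types gives

$$R_r(N)=\frac{2^{r-1}}{r!}N^r+O_r(N^{r-1}).$$

Together with $\delta_R\ge q^R$ and Proposition 2, this proves the second claim. ∎

### Proposition 6

If $\varepsilon_r(N)\le\delta_K$, then Proposition 5 gives $K\le R$, since $\delta_K$ is strictly decreasing in $K$.

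For (a), this implies $K\le R_r(N)=O_r(N^r)$. Proposition 1 with $m=\lceil K^{1/r}\rceil$ gives $N_r(K)\le rK^{1/r}+1$.

For (b), we have

$$K\le2^r\binom{N+2r}{2r}\le2^r\Big(e\Big(1+\frac N{2r}\Big)\Big)^{2r}.$$

If $N\le A\log K$ and $t=r/\log K$, taking logarithms gives

$$1\le t\Big(\log2+2+2\log\Big(1+\frac A{2t}\Big)\Big).$$

The right side tends to zero as $t\to0$, so $t\ge c_A$ for some $c_A>0$. The converse is Proposition 1 with $m=2$. ∎
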